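# Reversed Lyapunov Exponents in Optimal Transport Flow Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fukumizu et al. proved that Optimal Transport Conditional Flow Matching (OT-CFM) has terminal Lyapunov exponent $-1$ normal to the data manifold and $0$ along it, provided that the Brenier potential is partly smooth. We show that no smoothness of the data can replace this hypothesis. For every $m\ge3$, we give a mixture of three rank-$m$ Gaussians with disjoint supports in $\mathbb R^{2m+1}$ whose potential, restricted to the data manifold, has a conical point. On every trajectory ending there the exponents are exchanged: all tangent perturbations decay and all normal perturbations survive. Reversal also occurs for the uniform distribution on a smoothly embedded sphere. We then find the critical dimensions for data on finitely many disjoint $m$-planes in $\mathbb R^d$. Partial smoothness holds everywhere if $m\le2$ or $d\le m+3$. In all other dimensions it can fail on a set of dimension $m-3$, and never on a set of larger dimension.

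## 1 Introduction

Flow matching [17] generates samples by an ODE that carries a noise distribution $P_0$ to a data distribution $P_1$. In OT-CFM [22, 27], noise and data are paired by optimal transport (OT). When $P_1$ lives on an $m$-dimensional manifold $\mathcal M\subset\mathbb R^d$, one hopes that the dynamics correct errors pointing away from $\mathcal M$.

Fukumizu, Huang, Bao, Xu and Chandramoorthy [11] established such a correction. They expressed the vector field through the proximal operator of a convex potential $\phi$ and showed that normal perturbations decay while tangent ones persist. Their theorem assumes that $\phi$ is partly smooth relative to $\mathcal M$. This is a condition on the solution of the transport problem. Its central requirement, $\phi|_{\mathcal M}\in C^2$, is explicitly left as an assumption [11, Appendix C.3].

There is a good reason to expect that smooth data make the assumption automatic. The subdifferential of $\phi$ transports the data to a Gaussian, whose support is convex. For a smooth positive density on $\mathbb R^d$, or on a single affine plane, Caffarelli's theory then makes the potential smooth on the support [5, 8].

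We show that this expectation fails, even for first derivatives. A component of $\mathcal M$ that passes between two others can lose a whole ball of noise values to them. The denoiser then linearizes to a map onto the *normal* space of $\mathcal M$.

Our contributions are the following.

- We give an explicit Gaussian mixture for which $\phi|_{\mathcal M}$ is not differentiable and the tangent and normal exponents are exchanged (Theorem 3.1). The reversal occurs over one data point, and it affects finite perturbations with positive probability (Corollary 3.3).
- We obtain reversal for a compact, connected $C^\infty$ manifold with constant density (Theorem 3.4).
- For unions of disjoint planes, we determine exactly the pairs $(m,d)$ for which partial smoothness is automatic, and the largest dimension of the exceptional set (Theorem 4.1). The first singular case is $m=3$, $d=7$.

## 2 Formulation of OT-based Flow Matching and Partial Smoothness

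### 2.1 Potentials, fibers and contact sets

Throughout, $P_0=N(0,I_d)$, and $P_1$ has finite second moment and support $\mathcal M$. By Brenier's theorem [1] there is a finite convex function $\Psi$, unique up to a constant, such that $S=\nabla\Psi$ pushes $P_0$ to $P_1$. The optimal plan is $\pi^\star=(\mathrm{Id},S)_\#P_0$, and the extended Brenier potential of [11] is $\phi=\Psi^*$.

We call $\partial\phi(y)$ the *fiber* of $y$ and $\partial\Psi(x)$ the *contact set* of $x$. A contact set is the convex hull of limits of gradients [25, Theorem 25.6], and these limits lie in $\mathcal M$. Hence
$$
\Psi(x)=\max_{y\in\mathcal M}\{\langle x,y\rangle-\phi(y)\},\qquad \partial\Psi(x)=\operatorname{conv}(\partial\Psi(x)\cap\mathcal M).\tag{1}
$$
For any convex $f$, the subgradient inequality gives
$$
y\in\partial f(x)\quad\Longrightarrow\quad f^*(y)=\langle x,y\rangle-f(x)\le f(2x)-2f(x).\tag{2}
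$$

To *center* at a pair with $y_0\in\partial\Psi(x_0)$ is to replace $\Psi$ by $\Psi(x_0+\cdot)-\Psi(x_0)-\langle\cdot,y_0\rangle$ and translate both measures. Afterwards $\Psi$ and $\phi$ are nonnegative and vanish at $0$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 The denoiser and terminal Lyapunov exponents

For $0<t<1$, the denoiser is $Q_t(\cdot)=\operatorname{prox}_{\frac{1-t}{t}\phi}(\cdot/t)$. It is $1/t$-Lipschitz and is characterized by
$$
Q_t((1-t)x+ty)=y\iff x\in\partial\phi(y).\tag{3}
$$
In the time $\tau=-\log(1-t)$, the population OT-CFM equation is $x'=Q_t(x)-x$ [11]. By (3), its solutions are the segments $x_t=(1-t)x_0+tx_1$ with $x_0\in\partial\phi(x_1)$. The flow from time $\tau_0=-\log(1-t_0)>0$ is therefore
$$
\Phi_{\tau,\tau_0}=e^{-(\tau-\tau_0)}\mathrm{Id}+(1-e^{-(\tau-\tau_0)})Q_{t_0}.
$$
In particular, $Q_{t_0}$ is the endpoint map. If it is differentiable at $x_{t_0}$, the terminal Lyapunov exponent of $v\neq0$ is
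$$
\lim_{\tau\to\infty}\frac{\log|D\Phi_{\tau,\tau_0}(x_{t_0})v|}{\tau-\tau_0}=\begin{cases}-1,&v\in\ker DQ_{t_0}(x_{t_0}),\\ 0,&\text{otherwise.}\end{cases}
$$

Write $T$ and $N$ for the tangent and normal spaces at $x_1\in\mathcal M$. The assumptions in [11] are:

- **(M)** $\mathcal M$ is a $C^2$ submanifold of dimension $m<d$.
- **(PS)** Near $x_1$, the function $\phi|_{\mathcal M}$ is $C^2$ and points of $\mathcal M$ have nonempty fibers. Along $\mathcal M$, the fibers are inner and outer semicontinuous at $x_1$. The affine hull of $\partial\phi(x_1)$ is a translate of $N$.
- **(ND)** $x_0$ is in the relative interior of $\partial\phi(x_1)$.

Under these assumptions, [11, Proposition 3.1 and Theorem 3.2] give
$$
DQ_t(x_t)=(tI+(1-t)H)^{-1}\Pi_T,\tag{4}
$$
where $\Pi_T$ is the orthogonal projection and $H$ is the Hessian of $(\phi-\langle x_0,\cdot\rangle)|_{\mathcal M}$ at $x_1$. This Jacobian has kernel $N$ and range $T$.

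**Definition 2.1.** The splitting is *reversed* at $(x_0,x_1)$ if, for every $t\in(0,1)$, the map $Q_t$ is differentiable at $x_t$ and its Jacobian has kernel $T$ and range $N$. Every nonzero tangent vector then has exponent $-1$, and every nonzero normal vector has exponent $0$.

## 3 Reversal of Terminal Lyapunov Exponents

In this section $m\ge3$ and $d=2m+1$. We write $x=(p,q,u)$ and $y=(a,b,z)$, both in $\mathbb R^m\times\mathbb R^m\times\mathbb R$. Put $k=m/2+1$, so that $k<m$.

### 3.1 A mixture of three low-rank Gaussians

Consider the disjoint planes $A_0=\mathbb R^m\times\{0\}\times\{0\}$ and $A_\pm=\{0\}\times\mathbb R^m\times\{\pm1\}$, and the target
$$
P_1=\eta\,N(0,\sigma^2I_m)\otimes\delta_0\otimes\delta_0+(1-\eta)\,\delta_0\otimes N(0,I_m)\otimes\tfrac12(\delta_{-1}+\delta_1).
$$
Both the manifold $\mathcal M=A_0\cup A_+\cup A_-$ and the positive density on it are real analytic.

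**Theorem 3.1.** *There is $\kappa_m>0$ such that, if $0<\eta\le1/3$ and $\eta\sigma^{-m}\le\kappa_m$, the following hold for some $r_0,\omega>0$.*

1. *$\phi(a,0,0)=\phi(0)+r_0|a|+o(|a|)$, and the fiber $\partial\phi(0)$ is the tangent ball $\{(p,0,0):|p|\le r_0\}$.*
2. *For every $x_0\in\partial\phi(0)$, the splitting is reversed at $(x_0,0)$, with*
$$
DQ_t(x_t)=L_t:=\operatorname{diag}\Big(0_{m\times m},\ \frac{\omega}{1-t+t\omega}I_m,\ \frac1t\Big).
$$
3. *The pairs with $|x_0|<r_0$ satisfy (ND). Those with $|x_0|=r_0$ belong to the support of $\pi^\star$.*

One may take equal weights and large $\sigma$, or $\sigma=1$ and small $\eta$. The proof shows that the branch of $\Psi$ serving $A_0$ behaves like a solution of $\det D^2W=W^k$. We use the classical De Giorgi–Stampacchia iteration to show that it vanishes on a ball.

**Lemma 3.2.** *Given $\beta,r>0$, there is $\varepsilon_0=\varepsilon_0(m,\beta,r)>0$ with the following property. If $f:[r/2,r]\to[0,\infty)$ is nondecreasing,*
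$$
f(s)^k\le A(s'-s)^{-\beta}f(s')^m\quad\text{for all }s<s',
$$
*and $Af(r)^{m-k}\le\varepsilon_0$, then $f(r/2)=0$.*

*Proof.* Set $s_i=\frac r2(1+2^{-i})$, $\theta=2^{-\beta/(m-k)}$ and $\varepsilon_0=\theta^k(r/4)^\beta$. If $f(s_i)\le\theta^if(r)$, then
$$
f(s_{i+1})^k\le A(4/r)^\beta f(r)^{m-k}(\theta^if(r))^k\le(\theta^{i+1}f(r))^k.
$$
By induction, $f(r/2)\le\theta^if(r)$ for all $i$. ∎

*Proof of Theorem 3.1.* **Mass balance.** By uniqueness, $\Psi$ and $\phi$ are invariant under $O(m)\times O(m)\times\{\pm1\}$. Maximizing in (1) over each plane gives
$$
\Psi(p,q,u)=\max\{W(|p|),\ V(|q|)+|u|\},\tag{5}
$$
where $W(|p|)=\sup_a\{\langle p,a\rangle-\phi(a,0,0)\}$ and $V(|q|)=\sup_b\{\langle q,b\rangle-\phi(0,b,1)\}$. Both $W$ and $V$ are finite, convex and nondecreasing. Normalize $V(0)=0$. Since $\phi$ and $\Psi$ are even, $W(0)=-\phi(0)=\Psi(0)\ge0$.

Ties in (5) have probability zero. Almost surely, either the first branch is larger, $S\in A_0$ and $|a|=W'(|p|)$, or the second is larger, $S\in A_\pm$ and $|b|=V'(|q|)$. Here primes denote right derivatives. Define
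$$
G(r)=P_0(|p|\le r),\quad \Gamma_0(w)=P_0(V(|q|)+|u|<w),\quad\Gamma_1(w)=P_0(W(|p|)-|u|<w).
$$
The functions $W',V'$ are monotone, and the target gives no mass to spheres in the planes. Hence
$$
\eta\,G(W'(r)/\sigma)=\int_0^r\Gamma_0(W)\,dG,\qquad(1-\eta)\,G(V'(r))=\int_0^r\Gamma_1(V)\,dG.\tag{6}
$$
In particular, $W'$ and $V'$ are continuous.

**Vanishing on a ball.** In this step constants depend only on $m$. Let $G(r_1)=1/4$ and $G(r_2)=3/5$. The second identity in (6) gives $G(V'(r))\le\frac32G(r)$, so $V(r)\le Cr^2$ on $[0,r_2]$. Thus
$$
\Gamma_0(w)\ge P_0(|q|\le r_2,\ C|q|^2+|u|<w).
$$
The right side is at least $c\min\{w,1\}^k$ and tends to $3/5$ as $w\to\infty$. On the other hand, $\eta\ge\frac34\Gamma_0(W(r_1))$, so $\Gamma_0(W(r_1))\le4/9$. It follows that $W(r_1)\le C$.

For $r_1/2\le s<s'\le r_1$, apply (6) at $\bar s=(s+s')/2$. Convexity and $W\ge0$ give $W'(\bar s)\le2W(s')/(s'-s)$. Therefore
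$$
c\,(s'-s)W(s)^k\le\eta\,G(W'(\bar s)/\sigma)\le C\eta\sigma^{-m}\Big(\frac{W(s')}{s'-s}\Big)^m.
$$
If $\kappa_m$ is small, Lemma 3.2 gives $W(r_1/2)=0$. Let $r_0$ be the largest zero of $W$. It is finite because $A_0$ receives positive mass.

**Local behavior.** The function $\Gamma_1$ is continuous and $\Gamma_1(0)\ge G(r_0)>0$. By (6),
$$
V'(r)=\omega r+o(r)\quad(r\downarrow0),\qquad\omega=\big(\Gamma_1(0)/(1-\eta)\big)^{1/m}.\tag{7}
$$
Hence $\partial\phi(0)=\arg\min\Psi$ is the stated ball. Moreover, $a\mapsto\phi(a,0,0)$ is finite and conjugate to $W(|\cdot|)$, so its directional derivative at $0$ is $r_0|a|$. This proves claim 1.

By (7), $\Gamma_0(w)\le Cw^k$ for small $w$. As $r\downarrow r_0$, (6) yields
$$
W'(r)^m\le C(r-r_0)W(r)^k\le C(r-r_0)^{k+1}W'(r)^k.
$$
Since $(k+1)/(m-k)=(m+4)/(m-2)>1$,
$$
W'(r)=o(r-r_0),\qquad W(r)=o((r-r_0)^2).\tag{8}
$$

**The Jacobian.** Fix $x_0=(p_0,0,0)$ with $|p_0|\le r_0$, and let $(a,b,z)=Q_t(x_t+v)$. By (3), $(a,b,z)\in\partial\Psi(p,q,u)$, where
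$$
(1-t)(p-p_0,q,u)+t(a,b,z)=v.\tag{9}
$$
Both terms on the left are $O(|v|)$. A subgradient of (5) is a convex combination of subgradients of its active branches. Thus $|a|\le W'(|p|)=o(|v|)$ and $|b|\le V'(|q|)$.

If the first branch is active, then $V(|q|)+|u|\le W(|p|)=o(|v|^2)$, so $q,u,b$ are all $o(|v|)$. If it is inactive, then $b=\omega q+o(|v|)$ by (7), and $|z|<1$ forces $u=0$. In both cases
$$
a=o(|v|),\qquad u=o(|v|),\qquad b=\omega q+o(|v|).
$$
Substitution in (9) gives $(a,b,z)=L_tv+o(|v|)$, which is claim 2.

For $|p|>r_0$, only the first branch is active near $(p,0,0)$. The map $S$ is continuous there, so $((p,0,0),S(p,0,0))$ is in the support of $\pi^\star$. Letting $|p|\downarrow r_0$ and using (8) proves the support assertion in claim 3. The assertion about (ND) follows from claim 1. ∎

### 3.2 Consequences for sampled trajectories

Theorem 4.1 below shows that the origin is the only point of this example where (PS) fails. Exact reversal therefore has probability zero, and it does not contradict [11]. It nevertheless limits how (4) can be used for sampled trajectories.

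**Corollary 3.3.** *In Theorem 3.1, let $(X_0,X_1)\sim\pi^\star$ and $X_t=(1-t)X_0+tX_1$.*

1. *Fix $t\in(0,1)$ and $\delta>0$. For every sufficiently small $s>0$, with positive probability, $X_1\in A_0$ and*
$$
|Q_t(X_t+v)-X_1-L_tv|\le\delta s\quad\text{for all }|v|=s.
$$
2. *$\mathbb P(\|H\|>K)\ge cK^{-m}$ for $K\ge1$. In particular, $\mathbb E\|H\|^m=\infty$.*

*Proof.* Take a pair $(x_0,0)$ in the support of $\pi^\star$. For small $s$, the first inequality holds there with $\delta/2$. Since $Q_t$ is Lipschitz, it holds with $\delta$ on a neighborhood of that pair, which has positive probability.

For the second claim, write $\phi(a,0,0)=h(|a|)$. Then $h'\ge r_0$, and $H$ has the eigenvalue $h'(|a|)/|a|\ge r_0/|a|$. The event $\{X_1\in A_0,\ |X_1|<r_0/K\}$ has probability at least $cK^{-m}$. ∎

Take $\delta$ small in the first claim. On that event, a normal perturbation of size $s$ leaves the generated sample at distance at least $cs$ from $\mathcal M$. A tangent perturbation of the same size moves it by at most $\delta s$.

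### 3.3 The uniform distribution on an embedded sphere

Reversal does not require a disconnected or unbounded support, or a varying density.

**Theorem 3.4.** *For every $m\ge3$ there is a $C^\infty$ submanifold $\mathcal M\subset\mathbb R^{2m+1}$, diffeomorphic to $\mathbb S^m$ and containing $0$, whose uniform distribution has the following properties. The fiber $\partial\phi(0)$ is $m$-dimensional and parallel to $T_0\mathcal M$. The function $\phi|_{\mathcal M}$ is not differentiable at $0$. The splitting is reversed at $(x_0,0)$ for all $x_0$ in a nonempty relatively open subset of the fiber.*

The manifold consists of two spheres with parallel flat faces, joined by a thin tube that passes between the faces. Appendix C gives the proof.

## 4 Critical Dimensions for Partial Smoothness

We now consider data on finitely many planes. This class includes mixtures of low-rank Gaussians [28] with equal ranks and disjoint supports.

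**Theorem 4.1.** *Let $\mathcal M$ be a finite union of pairwise disjoint affine $m$-planes $A_i\subset\mathbb R^d$, $1\le m<d$. Let $P_1$ have a positive, locally Hölder density on $\mathcal M$. If (PS) fails at $y\in A_i$, then $y$ lies in the affine hull $E$ of two or more of the other planes, with*
$$
\dim E+\dim(A_i\cap E)\le2m-2.\tag{10}
$$
*Moreover:*

1. *If $m\le2$ or $d\le m+3$, then (PS) holds at every point of $\mathcal M$.*
2. *Otherwise, (PS) holds outside finitely many affine subspaces of dimension at most $m-3$.*
3. *For every $m\ge3$ and $d\ge m+4$, there is a mixture of three Gaussians in this class for which $\phi|_{\mathcal M}$ is nondifferentiable at every point of an $(m-3)$-plane.*

By (10), singularities require a special position of the planes. There are none if every two planes have an affine hull of dimension at least $2m-1$.

Call $y\in A_i$ *free* if it belongs to a contact set that meets no other plane. Appendix B proves the following.

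**Proposition 4.2.** *Under the assumptions of Theorem 4.1:*

- *(a) Every point of $\mathcal M$ has a nonempty fiber.*
- *(b) (PS) holds at every free point.*
- *(c) If a contact set $F$ meets at least two planes, then each extreme point of $F$ is free and is the only point of $F$ on its plane.*

*Proof of Theorem 4.1.* Suppose (PS) fails at $y_0$, and call its plane $A_0$. Choose $x_0\in\partial\phi(y_0)$ by (a), and center at $(x_0,y_0)$. By (b), the point $0$ is not free, so $F=\partial\Psi(0)=\{\phi=0\}$ meets at least two planes.

By (c), $0$ is not extreme in $F$. Write $0=\sum_l\lambda_ly_l$ as a convex combination, with positive weights, of at least two distinct extreme points. Again by (c), the $y_l$ are free and lie on distinct planes $A_l\ne A_0$. The affine hull $E$ of these planes is a linear subspace. Set
$$
d_E=\dim E\ge m+1,\qquad\ell=\dim(A_0\cap E),\qquad K_\varepsilon=\{\Psi\le\varepsilon\}.
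$$
We bound the mass of $K_\varepsilon$ from both sides.

**Upper bound.** By (b), $\phi(y_l+v_l)\le C|v_l|^2$ for small $v_l$ parallel to $A_l$. Every $w\in E$ can be written as $\sum_l\lambda_lv_l+\sum_l\mu_ly_l$, with $v_l$ parallel to $A_l$, $\sum_l\mu_l=0$ and $|v_l|+|\mu_l|\le C|w|$. For small $w$, this is the convex combination
$$
w=\sum_l(\lambda_l+\mu_l)\Big(y_l+\frac{\lambda_l}{\lambda_l+\mu_l}v_l\Big).
$$
Hence
$$
\phi(w)\le C|w|^2\quad\text{for small }w\in E.\tag{11}
$$
Also, $\phi$ vanishes on a segment $[-e,e]\subset\operatorname{conv}\{y_l\}$ with $e\ne0$. For $x\in K_\varepsilon$ and small $\varepsilon$, Fenchel's inequality now gives $|\langle x,e\rangle|\le\varepsilon$ and $|\Pi_Ex|\le C\sqrt\varepsilon$. Therefore
$$
P_0(K_\varepsilon)\le C\varepsilon^{(d_E+1)/2}.\tag{12}
$$

**Lower bound.** The convex function $h=\phi|_{A_0}$ is finite almost everywhere, hence everywhere. Its directional derivative $\psi=h'(0;\cdot)$ is sublinear and satisfies $0\le\psi(v)\le h(v)=\psi(v)+o(|v|)$.

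Decompose $v=v'+v''\in A_0$ with $v'\in A_0\cap E$ and $v''\perp A_0\cap E$. By (11), $\psi$ vanishes on $A_0\cap E$, so $\psi(v)=\psi(v'')$. Fix any $\Lambda\ge1$. On the box $|v'|\le\sqrt\varepsilon$, $|v''|\le\Lambda\varepsilon$,
$$
h(2v)-2h(v)\le\tfrac12h(4v')+\tfrac12h(4v'')-2\psi(v'')\le C\varepsilon+o(\varepsilon).
$$
By (2), for small $\varepsilon$ all fibers over this box lie in $K_{C\varepsilon}$, with $C$ independent of $\Lambda$. Mass conservation and (12) give
$$
\Lambda^{m-\ell}\varepsilon^{m-\ell/2}\le C\varepsilon^{(d_E+1)/2}\qquad\text{for }\varepsilon<\varepsilon(\Lambda).
$$
If $\ell=m$, this forces $m\ge d_E+1$, which is false. So $\ell<m$. Since $\Lambda$ is arbitrary, we obtain the strict inequality $2m-\ell>d_E+1$. This is (10).

**Dimensions.** From $d_E\ge m+1$ we get $0\le\ell\le m-3$ and
$$
d\ge\dim(A_0+E)=m+d_E-\ell\ge m+4.
$$
There are finitely many choices of $A_0$ and $E$, so claims 1 and 2 follow.

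For claim 3, take the target of Theorem 3.1 in $\mathbb R^7$. Form its product with $N(0,I_{m-3})$ and with $\delta_0$ on $\mathbb R^{d-m-4}$. Brenier potentials of products add, so the conical point becomes an $(m-3)$-plane. ∎

## 5 Related work

**Stability of generative dynamics.** Chandramoorthy and de Clercq [6] relate the robustness of generative models to the alignment of leading Lyapunov vectors with the data manifold. The analysis of OT-CFM in [11] uses the theory of partial smoothness [12, 16]. We take the proximal formulation from [11] and ask when its hypothesis holds.

**Transport between unequal dimensions.** The closest regularity work is that of McCann and Pass [18]. They derive a nonlocal Monge–Ampère equation for the potential on the lower-dimensional side and raise the question of its second-order smoothness. Positive results for certain one-dimensional targets appear in [7, 18]. Pass [21] gives discontinuous maps from the higher-dimensional side.

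Tears in the map caused by a disconnected or nonconvex target are studied in [15, 19], and ambient singular structures are constructed in [20, 24]. For us, a kink of $\phi$ across $\mathcal M$ is the regular situation, and (PS) requires it. Our singularities occur in directions along $\mathcal M$, for transport toward a convex support.

**Monge–Ampère obstacle problems.** The equation $\det D^2W=W^k\mathbf 1_{\{W>0\}}$ in $\mathbb R^m$ is studied in [9, 13, 14, 26]. The existence of free boundaries for $k<m$, and their duality with conical points, are known; see Jin, Tu and Xiong [14]. What we add is that transport to a smooth positive density produces such an equation with $k=m/2+1$, and that no arrangement of disjoint planes becomes singular in lower dimensions. The volume comparisons in Appendix B adapt Caffarelli's localization idea [2, 5].

## 6 Conclusions

The tangent–normal theorem of [11] cannot be extended to all OT pairs by assuming smooth or analytic data: its conclusion can be exactly reversed. For data on disjoint planes, its partial smoothness hypothesis is automatic precisely when $m\le2$ or $d\le m+3$, and it always holds outside codimension three. Our positive result uses flatness. We do not determine the critical dimensions for general curved manifolds.

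## A The Monge–Ampère equation on a flat piece

Let $D=y_D+D'$ be relatively open in $\mathcal M$, where $D'$ is an open convex subset of an $m$-dimensional subspace $T\perp y_D$. Suppose $P_1$ has a positive continuous density $\rho$ on $D$, viewed as a function on $D'$. For $p\in T$, define
$$
W(p)=\sup_{v\in D'}\{\langle p,v\rangle-\phi(y_D+v)\},\qquad R(x)=\sup_{y\in\mathcal M\setminus D}\{\langle x,y\rangle-\phi(y)\}.
$$
Let $\gamma$ be the standard Gaussian density on $T$ and $\nu$ a standard Gaussian vector in $T^\perp$. Put
$$
\Gamma(p,w)=\mathbb P\big(R(p+\nu)-\langle\nu,y_D\rangle<w\big),\qquad g(p)=\gamma(p)\,\Gamma(p,W(p)).
$$

**Lemma A.1.** *The function $\Gamma$ is log-concave. For every Borel set $Y\subset T$ with $\partial W(Y)\subset D'$,*
$$
\int_{\partial W(Y)}\rho=\int_Yg.
$$

*Proof.* The inequality defining $\Gamma$ describes a convex set of $(p,w,\nu)$. Marginals of log-concave functions are log-concave [23], which gives the first claim.

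At a differentiability point $x$ of $\Psi$, the function $\langle x,\cdot\rangle-\phi$ has compact superlevel sets and the unique maximizer $S(x)\in\mathcal M$. Since $\mathcal M\setminus D$ is closed,
$$
S(x)\in D\iff R(x)<\langle x,y_D\rangle+W(\Pi_Tx).
$$
In that case $S(x)-y_D\in\partial W(\Pi_Tx)$. Integrating over $T^\perp$ shows that $\nabla W$ pushes $g\,dp$ to $\rho\,dv$. The vectors that are subgradients of $W$ at two different points form a Lebesgue null set, so the identity follows. ∎

We use Caffarelli's interior estimates in the following form [2, 3, 4]; see also [10, Chapter 4].

**Theorem A.2 (Caffarelli).** *Let $W$ be a finite convex function on $\mathbb R^m$ and $B=B_r(p_0)$. Suppose $|\partial W(Y)|=\int_Y\mu$ for Borel $Y\subset B$, where $C_0^{-1}\le\mu\le C_0$. Suppose some affine function $l$ satisfies $l<W$ on $\partial B$ and $l(p_0)\ge W(p_0)+\delta$, with $\delta>0$. Then $W$ is $C^{1,\alpha}$ near $p_0$ for some $\alpha>0$.*

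*If also $\|\mu\|_{C^{0,\beta}(B)}\le C_0$ with $0<\beta<1$, then $W$ is $C^2$ on $B_c(p_0)$ and $cI\preceq D^2W\preceq CI$ there. The constants $c,C$ depend only on $m,r,\delta,\beta,C_0$.*

## B Proof of Proposition 4.2

Write $A_i=y_{A_i}+T_i$ with $y_{A_i}\perp T_i$. The convex function $h_i=\phi(y_{A_i}+\cdot)$ is finite on $T_i$, since it is finite almost everywhere. Set $W_i=h_i^*$ and
$$
\Psi_i(x)=\sup_{y\in A_i}\{\langle x,y\rangle-\phi(y)\}=\langle x,y_{A_i}\rangle+W_i(\Pi_{T_i}x).
$$
Then $\Psi=\max_i\Psi_i$, so $W_i$ is finite. Each of $h_i$ and $W_i$ is superlinear because its conjugate is finite. An index $i$ is active at $x$ exactly when $\partial\Psi(x)$ meets $A_i$, and then $\partial\Psi_i(x)=\partial\Psi(x)\cap A_i$.

We use two scaling facts. If $f$ is convex with $f\ge0=f(0)$, and $K\ni0$ is a convex subset of $\mathbb R^j$, then
$$
\{f\le C\varepsilon\}\subset C\{f\le\varepsilon\}\quad(C\ge1),\qquad|K\cap B_{r'}|\le(r'/r)^j|K\cap B_r|\quad(r'\ge r).\tag{13}
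$$
Summing the second bound over annuli gives $P_0(K)\le C|K\cap B_1|$ for convex $K\ni0$ in $\mathbb R^d$. This also holds after centering.

### B.1 A translation lemma

**Lemma B.1.** *Let $f$ be finite and convex, with $f\ge0=f(0)$. Suppose that $w,-\theta w\in\partial f(0)$ for some $\theta\in(0,1]$, and that $f'(0;\xi)=\langle\xi,w\rangle>0$. Fix $n\in\mathbb N$ and $\Lambda\ge1/(\theta\langle\xi,w\rangle)$. For small $\varepsilon$, the sets*
$$
Y_i=\tfrac14\{f\le\varepsilon\}+i\Lambda\varepsilon\xi,\qquad i=1,\dots,n,
$$
*are disjoint and satisfy $\partial f(Y_i)\subset\{f^*\le2\varepsilon/\theta\}$.*

*Proof.* Write $x=x'+s\xi\in Y_i$, with $f(4x')\le\varepsilon$ and $s=i\Lambda\varepsilon$. The two subgradients give $|\langle x',w\rangle|\le\varepsilon/(4\theta)$, which proves disjointness. They also give
$$
f(x)\ge s\langle\xi,w\rangle-\frac{\varepsilon}{4\theta}.\tag{14}
$$
By convexity,
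$$
f(2x)\le\tfrac12f(4x')+\tfrac12f(4s\xi)\le\frac\varepsilon2+2s\langle\xi,w\rangle+o(\varepsilon).
$$
Now apply (2). ∎

### B.2 Nonempty fibers

Fix $y\in\mathcal M$ and let $f_i=\Psi_i-\langle\cdot,y\rangle$. We show that $f=\max_{i\in I}f_i$ attains its infimum whenever it is bounded below, by induction on $|I|$. For the full index set the infimum is $-\phi(y)>-\infty$, so (a) will follow.

Let $\xi$ be a direction of recession of $f$. Superlinearity of $W_i$ forces $\xi\perp T_i$ for each $i\in I$. Thus each $f_i$ is affine along $\xi$, with a fixed nonpositive slope. If all these slopes vanish for every such $\xi$, then $f$ is constant in its recession directions and attains its infimum [25, Theorem 27.1].

Otherwise, choose $\xi$ with some negative slope, and let $I'\subsetneq I$ be the set of indices with zero slope. It is nonempty because $f$ is bounded below. For every $x$, we have $f(x+s\xi)=\max_{i\in I'}f_i(x)$ for large $s$. The two maxima therefore have the same infimum, and a minimizer for $I'$ yields one for $I$. ∎

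### B.3 Partial smoothness at free points

Let $y\in A_i$ be free, and take $x_0\in\partial\phi(y)$ at which only $i$ is active. Apply Appendix A with $D=A_i$, and write $h,W,T$ for $h_i,W_i,T_i$. Put $p_0=\Pi_Tx_0$.

The function $\Gamma$ is positive near $(p_0,W(p_0))$. By log-concavity, $g$ is positive and Lipschitz near $p_0$. Also, $g$ is bounded and $\partial W$ is locally bounded. Lemma A.1 therefore gives $|\partial W(Y)|\le C|Y|$ for $Y$ in any fixed bounded set, and $|\partial W(Y)|\ge c|Y|$ for $Y$ near $p_0$.

**Strict convexity.** Let $v\in\partial W(p_0)$, and suppose that the compact convex set $Z=\partial h(v)$ is larger than $\{p_0\}$. Choose $p'$ in the relative interior of $Z$, so close to $p_0$ that the lower bound holds near $p'$. Center $h,W$ at $(v,p')$.

Apply Lemma B.1 to $h$, with a nonzero $\xi$ in the span of $Z$ and with $w$ maximizing $\langle\xi,\cdot\rangle$ on $Z$. For every $n$ and all small $\varepsilon$, it gives
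$$
n\,|\{h\le\varepsilon\}|\le C|\{W\le\varepsilon\}|,
$$
where we used (13), and $C$ does not depend on $n$. On the other hand, (2) gives $\partial W(\frac12\{W\le\varepsilon\})\subset\{h\le\varepsilon\}$. Since $\{W\le1\}$ is bounded, the lower bound and (13) yield $|\{h\le\varepsilon\}|\ge c|\{W\le\varepsilon\}|$. This is a contradiction for large $n$.

Thus every supporting plane of $W$ at $p_0$ touches only there. By Theorem A.2, $W$ is $C^{1,\alpha}$ near $p_0$. Its Monge–Ampère density $g/\rho(\nabla W)$ is then Hölder, so a second application makes $W$ a $C^2$ function with positive definite Hessian near $p_0$. Hence $h$ is $C^2$ near $v_0=y-y_{A_i}=\nabla W(p_0)$.

**The fibers.** For $v$ near $v_0$,
$$
\partial\phi(y_{A_i}+v)=\{x:\ \Pi_Tx=\nabla h(v),\ R(x)\le\Psi_i(x)\}.
$$
On the affine space $\{\Pi_Tx=p_0\}$, the function $R-\Psi_i$ is convex and is negative at $x_0$. So $\partial\phi(y)$ has nonempty interior in this space, and the points with $R<\Psi_i$ are dense in it.

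For each such point $x$, continuity gives $x+\nabla h(v)-p_0\in\partial\phi(y_{A_i}+v)$ when $v$ is close to $v_0$. This proves inner semicontinuity. Outer semicontinuity holds because $\partial\phi$ has a closed graph. This proves (b). ∎

### B.4 Extreme points of contact sets

Let $y_1$ be an extreme point of $F=\partial\Psi(x_0)$. By (1) it lies on a plane, say $A_1$. Put
$$
F_1=F\cap A_1,\qquad F'=\operatorname{conv}\bigcup_{j\ne1}(F\cap A_j).
$$
The set $F'$ is nonempty and compact. It does not contain $y_1$, because $y_1$ is extreme and the planes are disjoint.

Suppose $F_1\ne\{y_1\}$. Center at $x_0$ and a relative interior point of $F_1$. Choose $\xi$ such that $\langle\xi,y_1\rangle$ strictly exceeds the maximum of $\langle\xi,\cdot\rangle$ on $\operatorname{conv}(F'\cup\{0\})$. Let $w$ maximize $\langle\xi,\cdot\rangle$ on $F_1$. Then
$$
\Psi'(0;\xi)=\langle\xi,w\rangle>\max\{0,\alpha\},\qquad\alpha:=\max_{F'}\langle\xi,\cdot\rangle,
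$$
and $-\theta w\in F_1$ for some $\theta\in(0,1]$.

Apply Lemma B.1 to $\Psi$. For $x=x'+s\xi\in Y_i$ and $j\ne1$,
$$
\Psi_j(x)\le\tfrac12\Psi_j(2x')+\tfrac12\Psi_j(2s\xi)\le\frac\varepsilon4+s\alpha+o(\varepsilon).
$$
This includes the indices inactive at $0$, for which $\Psi_j(0)<0$. Fix $\Lambda$ large, independently of $n$. Comparison with (14) shows that only the index $1$ is active on the sets $Y_i$ when $\varepsilon$ is small.

Thus $S$ maps these sets into $A_1\cap\{\phi\le2\varepsilon/\theta\}$. Write $K_\varepsilon=\{\Psi\le\varepsilon\}$ and $Z_\varepsilon=A_1\cap\{\phi\le\varepsilon\}$. The sets $Z_\varepsilon$ are convex and uniformly bounded for $\varepsilon\le1$. Mass conservation and (13) give
$$
n\,|K_\varepsilon\cap B_1|\le C\,\mathcal H^m(Z_\varepsilon),
$$
with $C$ independent of $n$. But (2) gives $\partial\phi(\frac12Z_\varepsilon)\subset K_\varepsilon$, so
$$
\mathcal H^m(Z_\varepsilon)\le CP_0(K_\varepsilon)\le C|K_\varepsilon\cap B_1|.
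$$
This is a contradiction for large $n$. Hence $F_1=\{y_1\}$.

It follows that $A_1\cap F'=\emptyset$. Strict separation gives $\nu\perp T_1$ with $\langle\nu,y_1\rangle>\max_{F'}\langle\nu,\cdot\rangle$. For small $s>0$, only the index $1$ is active at $x_0+s\nu$, and $y_1\in\partial\Psi_1(x_0+s\nu)$. So $y_1$ is free, which proves (c). ∎

## C Proof of Theorem 3.4

We use the coordinates of Section 3.

**Step 1: the manifolds.** Let $\Sigma\subset\mathbb R^m\times\mathbb R^m$ be a smoothly embedded standard $m$-sphere containing an open disc $D$ of the plane $\{a=0\}$. Let $\Psi_\Sigma$ be the Brenier potential from $N(0,I_{2m})$ to the uniform distribution on $\Sigma$. Set
$$
V(q)=\sup_{(0,b)\in D}\{\langle q,b\rangle-\Psi_\Sigma^*(0,b)\}.
$$
Almost every $b$ is a subgradient of $V$ at no more than one point. Choose a differentiability point $(p_*,q_*)$ of $\Psi_\Sigma$ whose gradient is $(0,b_*)\in D$ for such a $b_*$. Translate $\Sigma$ so that $b_*=0$. Then $q_*$ is the unique minimizer of $V$. By (1) and upper semicontinuity of the subdifferential, $\Psi_\Sigma(p,q)=V(q)$ near $(p_*,q_*)$.

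The uniform distribution on $\Sigma\times\{\pm1\}$ has potential $\Psi_\infty=\Psi_\Sigma(p,q)+|u|$. At $x_*=(p_*,q_*,0)$, its contact set is the segment $J=\{0\}\times\{0\}\times[-1,1]$. For small $\delta<1/2$, the open $\delta$-neighborhood $O$ of $J$ meets the two spheres exactly in the discs $D_\pm=\{0\}\times B_\delta\times\{\pm1\}$.

Join the spheres by a smooth embedded arc that meets them only at its ends, orthogonally, and agrees with the $a_1$-axis in a neighborhood of $\overline O$. Let $\mathcal M_\varrho$ be their ambient connected sum along a tube of radius $\varrho$ following this arc. The tube is swept out by round $(m-1)$-spheres in normal $m$-planes, which we may prescribe along the straight part. After a shift of size $\varrho$, we arrange that the tube agrees in $O$ with the cylinder
$$
Z_\varrho=\{a_2^2+\dots+a_m^2+(b_1-\varrho)^2=\varrho^2,\ \ b_2=\dots=b_m=z=0\}.
$$
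Then $\mathcal M_\varrho$ is a smooth sphere through $0$, with tangent space $\mathbb R^m\times\{0\}\times\{0\}$ there. Uniformly in $\varrho$,
$$
\mathcal H^m(Z_\varrho\cap\{|a|\le s\})\le Cs\min\{s,\varrho\}^{m-1}\le Cs^m.\tag{15}
$$

As $\varrho\to0$, the area added and removed tends to zero. The uniform distributions on $\mathcal M_\varrho$ therefore converge to that on $\Sigma\times\{\pm1\}$. Their potentials $\Psi=\Psi_\varrho$ are uniformly Lipschitz. By compactness and uniqueness, they converge locally uniformly to $\Psi_\infty$ after normalization. From now on, constants are independent of small $\varrho$.

For any point $x'$ and open set $O'\supset\partial\Psi_\infty(x')$, there is $\kappa>0$ such that
$$
\langle x,y\rangle-\phi(y)\le\Psi(x)-\kappa\quad\text{if }\varrho<\kappa,\ |x-x'|<\kappa,\ y\in\mathcal M_\varrho\setminus O'.\tag{16}
$$
Otherwise, a limit of violating points $y$ would be a subgradient of $\Psi_\infty$ at $x'$ lying outside $O'$.

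**Step 2: uniform estimates on the discs.** Let $W_\pm,\Gamma_\pm,g_\pm$ be the functions of Appendix A for $D_\pm$. Apply (16) at $x'=(p_*,q_*,\pm1)$ with $O'=B_\delta((0,0,\pm1))$. On a fixed ball about $x'$, we get $\Psi=W_\pm(q)\pm u$, and the contact sets lie in $D_\pm$. In particular, $W_\pm\to V$ uniformly near $q_*$.

The gap in (16) also gives
$$
c\le\Gamma_\pm(q,w)\le1\qquad\text{for }|q-q_*|<\kappa/2,\ \ w>W_\pm(q)-\kappa.
$$
The functions $\log\Gamma_\pm$ are concave and the $W_\pm$ are $\delta$-Lipschitz. Hence the $g_\pm$ are uniformly Lipschitz, and bounded above and below, on a fixed ball about $q_*$. The target density is a constant with a positive limit.

Since $q_*$ is the unique minimizer of $V$, Lemma A.1 and Theorem A.2 apply with uniform constants. On a fixed ball about $q_*$,
$$
W_\pm\in C^2,\qquad cI\preceq D^2W_\pm\preceq CI.\tag{17}
$$

**Step 3: the tube receives no mass from a ball.** Put $\overline W=(W_++W_-)/2$, $U=(W_--W_+)/2$ and
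$$
\widetilde\Psi(q,u)=\max_\pm\{W_\pm(q)\pm u\}=\overline W(q)+|u-U(q)|\le\Psi(p,q,u).
$$
Apply (16) at $x_*$ with $O'=O$. Fix a small $r\le1$ such that, on $B_{2r}(x_*)$, the map $S$ takes values in $D_+\cup D_-\cup Z_\varrho$ and the conclusions of Step 2 hold. Define
$$
f(s)=\max_{\overline B_s(x_*)}(\Psi-\widetilde\Psi).
$$
Both functions converge to $V(q)+|u|$, so $f(r)\to0$ as $\varrho\to0$.

Let $r/2\le s<s'\le r$ and $\Delta=s'-s$. Suppose $\varepsilon=f(s)\in(0,1]$ is attained at $\bar x=(\bar p,\bar q,\bar u)$, and take $(\bar a,\bar b,\bar z)\in\partial\Psi(\bar x)$. Introduce
$$
\tilde u=u-U(q)-\bar u+U(\bar q),\qquad\zeta=\bar b+\bar z\nabla U(\bar q)-\nabla\overline W(\bar q).
$$
The subgradient inequality and (17) give
$$
(\Psi-\widetilde\Psi)(x)\ge\varepsilon+\langle\bar a,p-\bar p\rangle+\langle\zeta,q-\bar q\rangle-C|q-\bar q|^2-C|\tilde u|.
$$
Let $Y$ be the set where both inner products are nonnegative and
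$$
|p-\bar p|\le c\Delta,\qquad|q-\bar q|\le c\Delta\sqrt\varepsilon,\qquad|\tilde u|\le c\Delta\varepsilon.
$$
For small $c$, we have $Y\subset B_{s+\Delta/2}(x_*)$ and $\Psi>\widetilde\Psi$ on $Y$. Replacing $u$ by $\tilde u$ preserves volume, so $P_0(Y)\ge c\Delta^{2m+1}\varepsilon^k$.

At almost every $x\in Y$, the strict inequality excludes $S(x)\in D_\pm$, so $S(x)\in Z_\varrho$. The function $\Psi-\widetilde\Psi$ is convex in $p$ and takes values in $[0,f(s')]$ on $\overline B_{s'}(x_*)$. Hence $|\nabla_p\Psi(x)|\le2f(s')/\Delta$. By (15), $P_0(Y)\le C(f(s')/\Delta)^m$, and therefore
$$
f(s)^k\le C(s'-s)^{-(3m+1)}f(s')^m.
$$
For small $\varrho$, Lemma 3.2 yields $\Psi=\widetilde\Psi$ on $B:=B_{r/2}(x_*)$.

**Step 4: the fiber and the Jacobian.** For small $\varrho$, the function $\overline W$ has a unique minimizer $q_0$. Moreover, $q_0\to q_*$ and $U(q_0)\to0$. Fix $\varrho$ small. Local minimizers of $\Psi$ are global, so
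$$
\partial\phi(0)\cap B=\{(p,q_0,U(q_0)):p\in\mathbb R^m\}\cap B\ne\emptyset.
$$
By convexity, the whole fiber is $m$-dimensional and parallel to $T_0\mathcal M_\varrho$. If $\phi|_{\mathcal M_\varrho}$ were differentiable at $0$, all points of the fiber would have the same tangential projection. It is therefore not differentiable.

Let $x_0\in\partial\phi(0)\cap B$ and $(a,b,z)=Q_t(x_t+v)$, with $v=(v_a,v_b,v_z)$ small. The corresponding point $(p,q,u)$ in (3) is within $O(|v|)$ of $x_0$, so it lies in $B$. Since $|z|<1$, the formula for $\widetilde\Psi$ gives
$$
a=0,\qquad u=U(q),\qquad b=\nabla\overline W(q)-z\nabla U(q).
$$
Write $H_0=D^2\overline W(q_0)\succ0$, $\nu=\nabla U(q_0)$ and $q'=q-q_0$. Up to errors $o(|v|)$,
$$
b=H_0q'-z\nu,\qquad(1-t)q'+tb=v_b,\qquad(1-t)\langle\nu,q'\rangle+tz=v_z.
$$
Eliminating $b$ and $z$ leaves
$$
\big((1-t)(I+\nu\nu^\top)+tH_0\big)q'=v_b+v_z\nu+o(|v|).
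$$
The matrix on the left is positive definite, and $(q',z)\mapsto(H_0q'-z\nu,z)$ is invertible. Thus $(b,z)$ is an invertible linear function of $(v_b,v_z)$, up to $o(|v|)$. So $Q_t$ is differentiable at $x_t$, and its Jacobian has kernel $T_0\mathcal M_\varrho$ and range $N_0\mathcal M_\varrho$. ∎
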